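# Optimality of half-size tests in additive group testing

Claude

*Autonomous unpublished manuscript*

#### Abstract

Nonsequential search for exactly $t$ defective factors among $n\ge 2t$ is considered in the additive model, with no errors allowed. Test groups containing half of the factors are known to be asymptotically optimal for the upper bounds obtained from random designs. We ask whether they are optimal for the shortest designs themselves, whose length $L$ is unknown. We prove that requiring every test group to contain exactly $\lfloor n/2\rfloor$ factors costs at most $c\min\{t,\sqrt L\}$ additional tests, where $c$ is an absolute constant. For fixed $t$ the cost is thus bounded, and it is at most one test for all but $O((\log K)^6)$ of the values $n\le K$. As an application, the metric dimension of the Johnson graph $J(n,\lfloor n/2\rfloor)$ is asymptotic to $2n/\log_2 n$.

Key words: Group testing, additive model, existence theorems, experimental design, discrepancy.

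AMS classification: 05D05, 62K05, 11K38.

## 1 Introduction

Let $\underline X$ be a set of $n$ factors containing an unknown set $T$ of defective ones. We study the group testing problem specified as follows:

(i) $|T|=t$, where $t$ is known and $1\le t\le n/2$;

(ii) the test groups are either arbitrary or contain exactly $\lfloor n/2\rfloor$ factors;

(iii) the result of testing a group $X$ is $|X\cap T|$.

All tests are chosen in advance and have to identify every $T$. Denote the minimal number of tests by $L(n,t)$ for arbitrary groups and by $H(n,t)$ for groups of size $\lfloor n/2\rfloor$. All logarithms are binary.

Zhigljavsky and Zabalkanskaya [1] treated the common size of the test groups as a design parameter. They showed that, for small $t$, their probabilistic upper bound is asymptotically smallest at the size $n/2$, where it is asymptotic to $(t+1)\log n$. This is a property of a bound, and the bound is not sharp. For $t=2$ it gives $3\log n$, whereas $L(n,2)$ lies asymptotically between $1.738\log n$ and $2\log n$, see [2, 3]. The classical bounds for larger fixed $t$ also leave a gap of a constant factor [4, 5]. Comparing such bounds cannot show even that $H(n,t)\sim L(n,t)$.

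We compare $H$ and $L$ without knowing either, by transforming an arbitrary optimal design. The main result is that, for all $n\ge 2t$,

$$
0\le H(n,t)-L(n,t)\le c\min\{t,\sqrt{L(n,t)}\} \tag{1}
$$

with an absolute constant $c$. For fixed $t$ the difference is at most 1 for almost all $n$.

The closest result we know concerns one defective. Katona [6] proved that for $t=1$ and $s\le n/2$, groups of size exactly $s$ are as good as groups of size at most $s$. In the binary model this can fail for several defectives [7]. Constant-weight codes for the additive model [8] constrain the number of tests containing a factor, which is a different requirement. The case where the test size equals $t$ has been studied as the metric dimension of Johnson graphs [9, 10].

Section 2 describes the transformation of designs. Section 3 gives two simple applications of it, and Section 4 proves the bound $ct$. Asymptotic consequences are collected in Section 5.

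We do not consider weakly separating designs, and we do not prove that other test sizes are strictly worse. All implied constants are absolute. Those in Section 4 are very large and have not been optimized.

## 2 Designs as families of sign vectors

### 2.1 Strongly separating designs

**Definition 2.1.** A design $X_1,\dots,X_N\subset\underline X$ is *strongly separating* if the numbers $|X_i\cap T|$ determine every $t$-element set $T$. A *pattern* on a finite set is a function $\sigma$ with values in $\{0,\pm1\}$. It is *short* if its support has between $1$ and $2t$ elements. We write $\sigma(S)=\sum_{x\in S}\sigma_x$.

Since $n\ge2t$, the differences $1_T-1_{T'}$ of distinct targets are exactly the short patterns with $\sigma(\underline X)=0$. A design is therefore strongly separating if and only if no such pattern satisfies $\sigma(X_i)=0$ for all $i$.

We need the standard estimates

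$$
\frac{t}{\log(t+1)}\le L(n,t)\le\left\lceil\frac{6t\log n}{\log(t+1)}\right\rceil. \tag{2}
$$

The first follows from $(t+1)^L\ge\binom nt\ge2^t$. For the second, choose the groups independently and uniformly. There are at most $n^{2j}$ patterns with $j$ entries of each sign, and each has $\sigma(X_i)=0$ with probability $\binom{2j}j4^{-j}\le(j+1)^{-1/2}$. As $j/\log(j+1)$ increases, the failure probability is at most $\sum_{j=1}^t n^{-j}<1$.

We also have

$$
L(n,t)\le L(n+1,t)\le L(n,t)+1,\qquad H(n,t)\le H(n+1,t)\ \text{ for odd } n. \tag{3}
$$

For the first two inequalities, delete the last factor or test it alone. For the third, replace groups by their complements so that all contain the last factor, and then delete it.

### 2.2 Free families

Let $(a_x)_{x\in C}$ be a family of vectors in $\{\pm1\}^M$, regarded as the columns of a matrix $A$. The *value* of a pattern on $C$ is $A\sigma=\sum_x\sigma_xa_x$. The maximum norm is denoted by $\|\cdot\|$.

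**Definition 2.2.** The family is *free* if no short pattern has value $0$. A *null set* is the support of a nonzero pattern with value $0$.

A strongly separating design of length $N$ gives a free family with $M=N+1$: take a row of ones and the rows $2\cdot1_{X_i}-1$. Conversely, a free family of $n$ vectors with sum $0$ gives a strongly separating design of $M$ groups of size $n/2$, namely the sets on which the rows equal $1$.

The basic observation is that *a free family remains free when any of its vectors are multiplied by $-1$*. We use this to make the sum small. Balancing by complementation is familiar from Knuth's codes [11], but here all rows must be balanced simultaneously.

**Lemma 2.1.** Suppose that $A$ has at most $m$ distinct rows up to sign, where $m\ge5$. Then any $m^2$ elements of $C$ contain a null set. Hence every subset of $C$ splits into null sets of size at most $m^2$ and a remainder of fewer than $m^2$ elements.

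**Proof.** The subset sums of $m^2$ columns take at most $(m^2+1)^m<2^{m^2}$ values. Subtract the indicators of two subsets with equal sums. ∎

### 2.3 Completion of a design

**Theorem 2.1.** Let $n$ be even and $1\le k\le n$. Suppose that a free family of $n-k$ vectors in $\{\pm1\}^M$ has a sum of norm at most $k$. Then

$$
H(n,t)\le M+2k+2\log t. \tag{4}
$$

If $k'\ge k$ is even and $2t\le k'\le n/(2t)$, then also

$$
H(n,t)\le M+2H(k',t)+2\log(2t). \tag{5}
$$

**Proof.** Every coordinate of the sum has the parity of $k$. We can thus adjoin $k$ sign vectors, indexed by a set $Y$, so that the total sum is $0$. The rows define $M$ groups of size $n/2$.

Let $\sigma$ be a short pattern with $\sigma(\underline X)=0$ and with sum zero on each of these groups. Its value is $0$, so by freeness it does not vanish on $Y$. It suffices to add tests which force it to vanish there.

Let $P,Q$ be disjoint and of equal size. The two tests $P\cup W$ and $Q\cup W$, where $W$ consists of $n/2-|P|$ other factors, force $\sigma(P)=\sigma(Q)$. Call this a *comparison*.

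Suppose $2t|S|\le n$. Compare $S$ with a disjoint set of the same size, replace $S$ by their union, and repeat. After $j=\lfloor\log(2t)\rfloor$ comparisons we have a set on which $\sigma$ has sum $2^j\sigma(S)$. This sum is at most $t<2^j$ in modulus, so $\sigma(S)=0$.

For (4), apply this to one element of $Y$ and compare that element with the other $k-1$. For (5), apply it to a set $S\supset Y$ of size $k'$. Then compare $X$ with $S\setminus X$ for every group $X$ of an optimal half-size design on $S$. This forces $\sigma(X)=0$ for all these groups, so $\sigma$ vanishes on $S$. ∎

## 3 Two simple existence theorems

### 3.1 A bound in terms of the optimal length

**Theorem 3.1.** For all $n\ge2t$ we have $H(n,t)\le L(n,t)+O(\sqrt{L(n,t)})$.

**Proof.** By (3) we may assume that $n$ is even. Take a free family of $n$ vectors with $M=L(n,t)+1$. Spencer's theorem [12] states that any finite family in $\{\pm1\}^M$ can be given signs so that its sum has norm at most $c_1\sqrt M$, with $c_1$ absolute. Apply it to $n-k$ of the vectors, where $k=\min\{n,\lceil c_1\sqrt M\rceil\}$, and use (4). By (2), $\log t=O(\sqrt M)$. ∎

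### 3.2 One additional test

**Theorem 3.2.** Put $g=(L(n,t)+4)^2$. If $n\ge6g^3$ and $L(n+6g^2,t)=L(n,t)$, then $H(n,t)\le L(n,t)+1$.

**Proof.** Take a free family of $n+6g^2$ vectors with $M=L(n,t)+1$. By Section 2.2 and (3), it suffices to find a null set of size exactly $n^*=2\lceil n/2\rceil$. Null sets have even size, and any $g$ elements contain one.

Any $2g$ elements contain null sets $Z,Z'$ of size at most $g$ with $|Z\cap Z'|=1$. This is the usual greedy argument for two-colouring hypergraphs. Choose a maximal subset $S$ containing no null set, so that $|S|<g$. Choose a null set $Z$ among $g$ of the other elements and take $x\in Z$. Then $S\cup\{x\}$ contains a null set $Z'$, and $x\in Z'$. The set $Z\triangle Z'$ is also null, since the two patterns can be added with cancellation at $x$.

Take $g^2+2g$ disjoint configurations $(Z,Z')$. There are at most $g^2$ possible values of $(|Z|,|Z'|)$, so we can form $g$ disjoint pairs $(Z_1,Z_1')$, $(Z_2,Z_2')$ with equal values. Each pair offers a choice between the null sets $Z_1\triangle Z_1'$ and $Z_1\cup Z_2'$. The second is larger by exactly 2.

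These pairs occupy at most $4g^2$ elements. By Lemma 2.1, the other elements contain disjoint null sets of size at most $g$ with total size at least $n^*$. Start with the smaller choice in every pair, and add these null sets as long as the total does not exceed $n^*$. The deficit is even and less than $g$. Remove it by passing to the larger choice in some of the pairs. ∎

## 4 General case

Theorem 3.2 says nothing about the values of $n$ just before a jump of $L$, where there are no spare columns. The following theorem covers these as well.

**Theorem 4.1.** For all $n\ge2t$ we have $H(n,t)\le L(n,t)+O(t)$.

The proof rests on a dichotomy. If short patterns have sufficiently varied values, they can be used to correct the sum in more and more directions. If they do not, many new columns can be adjoined, and these supply the missing spare columns.

### 4.1 Parameters and admissible sums

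By (3) we may assume that $n$ is even. Fix a free family $(a_x)_{x\in C}$ with $|C|=n$ and $M=L(n,t)+1\le8t\log n$. Put

$$
w=6400t,\qquad \ell=4tw.
$$

Let $r_0$ be the least power of 4 with $r_0\ge\ell^2$, let $r_{i+1}=r_i^{40}$, and let $\nu$ be the least index with $r_\nu\ge M$. We may assume

$$
n\ge6r_\nu^{40}. \tag{6}
$$

Indeed, $r_\nu\le\max\{r_0,M^{40}\}$, so if (6) fails then $\log n=O(\log(2t))$. In that case $L(n,t)=O(t)$ by (2), and Theorem 3.1 suffices.

**Definition 4.1.** An *admissible sum* of $D\subset C$ is a sum $\sum_j\alpha_jA\sigma_j$, where the supports of the patterns $\sigma_j$ partition $D$, $|\alpha_j|\le1$, and

(a) $\alpha_j=\pm1$ whenever $\|A\sigma_j\|_1>\ell$;

(b) the patterns with value $0$ and support of size at most $\ell$ cover at least $n/3$ elements.

**Definition 4.2.** Property $P(r,\beta)$ holds if there is a subspace $U\subset\mathbb R^M$ of codimension at most $r$ with the following property. For every $F\subset C$ with $|F|\le r^{40}$ there is $D\subset C\setminus F$ such that $|C\setminus(F\cup D)|\le r^2$, and every $u\in U$ with $\|u\|\le r^{40}$ is within distance $\beta$ of an admissible sum of $D$.

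**Lemma 4.1.** $P(r_\nu,0)$ holds.

**Proof.** Take $U=\{0\}$ and put $j=200t^2$. By (6), a set of $n/2$ elements has at least $(n/2j)^j\ge n^{j/2}$ subsets of size $j$. Their sums take at most
$$(j+1)^M\le n^{8t\log(j+1)}<n^{j/2}$$
values. The set therefore contains a null set of size at most $2j\le\ell$.

Remove such null sets from $C\setminus F$ until fewer than $n/2$ elements remain. Since $|F|\le n/6$, this gives (b). Apply Lemma 2.1 with $m=r_\nu$ to the rest, and let $D$ be the union of all the null sets obtained. ∎

In Sections 4.2–4.5 we assume that $P(r,\beta)$ holds with a subspace $U$, where $r=r_i$ and $1\le i\le\nu$. We write $r'=r_{i-1}$ and $d=r'/2$.

### 4.2 Grouping of the coordinates

**Lemma 4.2.** There are disjoint index sets $I_1,I_2$ with $|I_1|+|I_2|\le r^6$, nonzero vectors $z_j\in\{0,\pm1\}^M$ $(j\in I_1\cup I_2)$ with disjoint supports, and a linear map $\Theta:\mathbb R^M\to\mathbb R^{I_1\cup I_2}$, such that

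(i) $\|z_j\|_1=1$ for $j\in I_1$, and $\operatorname{dist}(z_j,U)\le r^{-3}$ for $j\in I_2$;

(ii) $u-\sum_j(\Theta u)_jz_j\in U$ and $\|\Theta u\|\le4r\|u\|$ for all $u\in\mathbb R^M$.

**Proof.** Let $m$ be the codimension of $U$; the case $m=0$ is trivial. Choose $b_1,\dots,b_m\in\{0,\pm1\}^M$ with disjoint supports $B_1,\dots,B_m$ so as to maximize the absolute determinant of their images in $\mathbb R^M/U$. The maximum is positive because the unit vectors span. Let $\theta_1,\dots,\theta_m\in U^\perp$ be the dual basis. We claim that $\|\theta_h\|_1\le4r$.

Let $\epsilon$ be the vector of signs of $\theta_h$. Replacing $b_h$ by the restriction of $\epsilon$ to the complement of $\bigcup_{k\ne h}B_k$ shows that $\theta_h$ has $\ell_1$-norm at most 1 on that complement.

Now let $k\neq h$ and let $S$ be a uniformly random subset of $B_k$. Replace $b_h$ by $\epsilon|_S$ and $b_k$ by $b_k|_{B_k\setminus S}$. The determinant is multiplied by

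$$
\sum_{e\in S}\ \sum_{f\in B_k\setminus S}\epsilon_e\,b_{k,f}\,(\theta_{h,e}\theta_{k,f}-\theta_{k,e}\theta_{h,f}).
$$

The summand vanishes for $e=f$, while $\langle\theta_k,b_k\rangle=1$ and $\langle\theta_h,b_k\rangle=0$. The expectation is therefore $\frac14\sum_{e\in B_k}|\theta_{h,e}|$. By maximality it is at most 1, which proves the claim.

Give the coordinate $e$ the weight $\max_h|\theta_{h,e}|$. The total weight is at most $4r^2$. Any $z\in\{0,\pm1\}^M$ is congruent to $\sum_h\langle\theta_h,z\rangle b_h$ modulo $U$. Hence $\operatorname{dist}(z,U)$ is at most the weight of its support.

Cut each $B_h$ into pieces. Coordinates of weight greater than $r^{-3}/2$ form singletons, indexed by $I_1$. Group the others greedily into pieces of weight at most $r^{-3}$, indexed by $I_2$, so that all but one piece of $B_h$ have weight greater than $r^{-3}/2$. There are at most $8r^5+r\le r^6$ pieces. For a piece $j$ of $B_h$, let $z_j$ be the restriction of $b_h$ to it and put $(\Theta u)_j=\langle\theta_h,u\rangle$. ∎

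### 4.3 Moves

**Definition 4.3.** Let $I$ be $I_1$ or $I_2$. An *$I$-move* is a short pattern $\sigma$ on $C$ such that

$$
A\sigma=\sum_{j\in I}\kappa_jz_j,\qquad \kappa=\kappa(\sigma)\in\mathbb Z^I,\quad 0<\|\kappa\|_1\le\ell.
$$

It *avoids* $F$ if its support is disjoint from $F$. The set $I$ is *rich* if, for all $J\subset I$ with $|J|=d$ and all $F\subset C$ with $|F|\le r^{38}$, some $I$-move avoiding $F$ has $\kappa$ supported in $J$.

**Lemma 4.3.** If $I$ is rich, there is a subspace $V\subset\mathbb R^I$ of codimension less than $d$ with the following property. For every $F$ with $|F|\le r^{23}$ there are $I$-moves $\sigma_1,\sigma_2,\dots$ avoiding $F$, with disjoint supports of total size at most $r^{23}/2$, such that every $v\in V$ with $\|v\|\le r^4$ has the form $\sum_h\alpha_h\kappa(\sigma_h)$ with $|\alpha_h|\le1$.

**Proof.** Put $q=|I|\le r^6$ and assume $q>0$. A *system* is a set of moves with disjoint supports and linearly independent vectors $\kappa$. Its *volume* is that of the parallelepiped spanned by these vectors, and is 1 for the empty system. By integrality the volume lies in $[1,\ell^q]$. Let $\rho(F)$ be the largest cardinality of a system avoiding $F$, and let $\Delta(F)$ be the largest volume of a system of that cardinality avoiding $F$.

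Start with $F_0=\emptyset$. Whenever adding at most $r^{24}$ elements to $F_0$ would lower $\rho$, or would keep $\rho$ and more than halve $\Delta$, add them. There are at most $q+(q+1)q\log\ell\le r^{13}$ steps, so finally $|F_0|\le r^{37}$.

Call a system *good* if it avoids $F_0$ and has cardinality $\rho(F_0)$ and volume at least $\Delta(F_0)/2$. Any set of at most $r^{24}$ elements is avoided by some good system. We also have:

(∗) If a move avoids $F_0$ and the supports of a good system, then its vector $\kappa$ is a combination of the vectors of that system with coefficients at most 2 in modulus.

Otherwise the move could be added to the system, or exchanged with one of its members to give a volume greater than $\Delta(F_0)$.

Fix a good system $\mathcal B_0$ and let $G$ be the matrix whose columns are its vectors. Let $V$ be spanned by the eigenvectors of $GG^{\mathsf T}$ with eigenvalues at least $(3q)^{-2}$.

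Suppose that $V^\perp$ contains a subspace of dimension $d$. Choose a $d\times d$ minor of largest modulus in a basis matrix of that subspace, on a coordinate set $J$. By Cramer's rule, for each $j\in J$ there is $\eta_j\in V^\perp$ with $\|\eta_j\|\le1$ whose restriction to $J$ is the $j$th unit vector. By richness, some move avoiding $F_0$ and the supports of $\mathcal B_0$ has $\kappa$ supported in $J$. By (∗), $\kappa=G\alpha$ with $\|\alpha\|\le2$. For all $j\in J$ this gives

$$
|\kappa_j|=|\langle\alpha,G^{\mathsf T}\eta_j\rangle|\le2\sqrt q\cdot\frac{\sqrt q}{3q}<1.
$$

This is impossible for a nonzero integer vector. Thus $V$ has codimension less than $d$.

Any $v\in V$ with $\|v\|\le r^4$ equals $G\alpha$ with $\|\alpha\|_2\le3q\|v\|_2$, and hence with $\|\alpha\|_1\le3r^{16}$. Given $F$, choose successively $6r^{16}$ good systems, each avoiding $F$, the supports of $\mathcal B_0$ and the supports of its predecessors. This is possible because their total support has size at most $12tr^{22}\le r^{23}/2$. Applying (∗) to the moves of $\mathcal B_0$, we represent $v$ through each of these systems with coefficients at most $6r^{16}$ in modulus. The average of these representations is as required. ∎

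### 4.4 The case of rich index sets

**Lemma 4.4.** If $I_1$ and $I_2$ are both rich, then $P(r',\beta+2/r)$ holds.

**Proof.** Let $V_1,V_2$ be given by Lemma 4.3 and put $U'=\Theta^{-1}(V_1\oplus V_2)$. Its codimension is at most $2d=r'$.

Let $|F|\le(r')^{40}=r$. Use Lemma 4.3 to choose $I_1$-moves avoiding $F$, and then $I_2$-moves avoiding $F$ and the supports of the $I_1$-moves. Let $Q$ be the union of all their supports, so that $|Q|\le r^{23}$. Apply $P(r,\beta)$ to $F\cup Q$. We obtain a set $D$ and a remainder $E=C\setminus(F\cup Q\cup D)$ with $|E|\le r^2$.

We first reduce the remainder. The subset sums of any $(r')^2$ columns lie in a ball of radius $(r')^2$ in the normed space $\mathbb R^M/U'$. By comparison of volumes, at most

$$
\big(1+2(r')^2r^3\big)^{r'}\le(r')^{160r'}<2^{(r')^2}
$$

points of this ball can have mutual distances greater than $r^{-3}$. So some nonzero pattern on these columns has value within $r^{-3}$ of $U'$. Extracting such patterns repeatedly, at most $r^2$ times, we get a pattern $\tau$ on $E$ which vanishes at fewer than $(r')^2$ elements and satisfies

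$$
A\tau=u_1+e_1,\qquad u_1\in U',\quad\|e_1\|\le1/r,\quad\|u_1\|\le r^2+1.
$$

Put $D'=D\cup Q\cup\operatorname{supp}\tau$. It omits fewer than $(r')^2$ elements of $C\setminus F$.

Now let $u\in U'$ with $\|u\|\le r$, and put $v=u-u_1$. Then $\Theta v\in V_1\oplus V_2$ and $\|\Theta v\|\le4r\cdot2r^2\le r^4$. By Lemmas 4.2 and 4.3, the chosen moves satisfy

$$
v-\sum_h\alpha_hA\sigma_h\in U
$$

for some $\alpha_h\in[-1,1]$.

Keep the coefficients of the $I_1$-moves fixed. The last condition imposes at most $r$ linear equations on the other coefficients. Passing to a vertex of the polytope of solutions, we may assume that all but $r$ of them are $\pm1$. Round the remaining ones to the nearest sign. The value of an $I_2$-move is within $\ell r^{-3}$ of $U$, so after rounding

$$
v-\sum_h\alpha_hA\sigma_h=u_2+e_2,\qquad u_2\in U,\quad\|e_2\|\le\ell r^{-2}\le1/r.
$$

Since $\|u_2\|\le2r^2+|Q|+1\le r^{40}$, there is an admissible sum $s$ of $D$ within $\beta$ of $u_2$. The value of an $I_1$-move has $\ell_1$-norm at most $\ell$. Therefore

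$$
s+\sum_h\alpha_hA\sigma_h+A\tau=u+(s-u_2)+e_1-e_2
$$

is an admissible sum of $D'$, and it is within $\beta+2/r$ of $u$. ∎

### 4.5 The case of an index set that is not rich

**Lemma 4.5.** Suppose that $I=I_1$ or $I=I_2$ is not rich. Extend each $a_x$ by two copies of its first coordinate. Then there are a set $F\subset C$ with $|F|\le r^{38}$ and a family $Y$ in $\{\pm1\}^{M+2}$ with sum $0$ and $r^{40}-r^2\le|Y|\le r^{40}$, such that $Y$ and the extended vectors of $C\setminus F$ together form a free family.

**Proof.** Let $J$ and $F$ violate the definition of richness. We use the parity-check columns of a BCH code. The number $p=\sqrt{r'}$ is a power of 2. Let $\mathbb K$ be the field with $p^{3200}=r^{40}$ elements. For $\zeta\in\mathbb K$, regard $(1,\zeta,\dots,\zeta^{2t-1})$ as a vector in $\mathbb F_p^w$. Its graph is a $w$-element subset $S_\zeta$ of $\{1,\dots,w\}\times\mathbb F_p$. Since $wp\le d$, we may identify this product with a subset of $J$. By the Vandermonde determinant,

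$$
\sum_\zeta\sigma_\zeta1_{S_\zeta}\ne0\quad\text{for every short pattern $\sigma$ on }\mathbb K. \tag{7}
$$

Let $y\in\{\pm1\}^M$ agree with $-z_j$ on the support of $z_j$ for each $j\in J$. Define the sign vectors

$$
y_\zeta=\Big(y+2\sum_{j\in S_\zeta}z_j,\ 1,\ -1\Big).
$$

Suppose that a short pattern $\sigma$ on $(C\setminus F)\cup\mathbb K$ has value $0$. It does not vanish on $\mathbb K$, because the original family is free. Subtracting the last two coordinates gives $\sigma(\mathbb K)=0$. The restriction of $-\sigma$ to $C$ thus has value $\sum_j\kappa_jz_j$ in $\mathbb R^M$, where $\kappa=2\sum_\zeta\sigma_\zeta1_{S_\zeta}$. By (7), $0<\|\kappa\|_1\le4tw=\ell$. This is a move avoiding $F$ with $\kappa$ supported in $J$, a contradiction. The combined family is therefore free.

The matrix of the $y_\zeta$ has at most $d+1\le r$ distinct rows up to sign. By Lemma 2.1, we obtain $Y$ by discarding fewer than $r^2$ of its columns and changing the signs of some others. ∎

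### 4.6 Proof of Theorem 4.1

Start from Lemma 4.1 and apply Lemma 4.4 as long as possible. Since $\sum_{i\ge1}2/r_i<1$, there are two outcomes.

In the first, $P(r_0,1)$ holds, and we put $F=Y=\emptyset$. In the second, $P(r,1)$ holds for some $r=r_i$ with $i\ge1$, and Lemma 4.5 provides $F$ and $Y$. In either case, apply the property to $F$ and $u=0$. We get $D\subset C\setminus F$ with an admissible sum of norm at most 1. The bounds on $|F|$ and $|Y|$, together with (6), give

$$
n-r_0^2\le|D|+|Y|\le7n/6.
$$

We use the Beck–Fiala theorem [13] in the following form. If $\|v_j\|_1\le\ell$ and $|\alpha_j|\le1$, there are signs $\epsilon_j$ with $\|\sum_j(\epsilon_j-\alpha_j)v_j\|\le2\ell$. (Vary the coefficients not yet equal to $\pm1$, preserving the sum in each coordinate where their vectors have total absolute weight greater than $\ell$. There are fewer such coordinates than variables, and a released coordinate changes by at most $2\ell$.)

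By (a), this turns the admissible sum into a choice of signs on $D$ whose sum has norm at most $2\ell+1$. In the second outcome, extend the vectors and adjoin $Y$, which does not change this norm. We now have a free family in dimension at most $M+2$.

By (b), the family contains disjoint subfamilies with sum $0$, each of size at most $\ell$, which cover at least $n/3$ vectors. Delete these one at a time until at most $n-2\ell-1$ vectors remain. The sum is unchanged, and the number of vectors is $n-k$ with $2\ell+1\le k\le r_0^2$. Applying (5) with $k'=r_0^2$ gives

$$
H(n,t)\le L(n,t)+3+2H(r_0^2,t)+2\log(2t).
$$

Since $r_0=O(t^4)$, (2) and Theorem 3.1 give $H(r_0^2,t)=O(t)$. ∎

## 5 Asymptotic bounds

Theorems 3.1 and 4.1 prove (1). Distinct factors must belong to distinct collections of test groups, so $L(n,t)\ge\log n$. This yields the following statement.

**Corollary 5.1.** As $n\to\infty$, $H(n,t)/L(n,t)\to1$ uniformly in $1\le t\le n/2$. For fixed $t$, no choice of test sizes saves more than a bounded number of tests in comparison with the size $\lfloor n/2\rfloor$.

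**Corollary 5.2.** The number of integers $n$ with $2t\le n\le K$ and $H(n,t)>L(n,t)+1$ is $O((t\log K)^6)$.

**Proof.** Put $g=(L(K,t)+4)^2=O((t\log K)^2)$. The nondecreasing function $L(\cdot,t)$ has at most $L(K,t)$ jumps up to $K$. By Theorem 3.2, an exceptional $n$ is less than $6g^3$, or lies within $6g^2$ of a jump or of $K$. There are $O(g^3)$ such values. ∎

Finally, consider the largest value $t=\lfloor n/2\rfloor$. The vertices of the Johnson graph $J(n,t)$ are the $t$-element subsets of $\underline X$, and the distance between $X$ and $T$ is $t-|X\cap T|$. Its metric dimension is the least number of vertices whose distances determine every vertex, so in this case it equals $H(n,t)$. The general upper bound of [9] is $\lfloor t(n+1)/(t+1)\rfloor$, which is linear in $n$. The improvement in [10] requires $n$ to be much larger than $t$.

Let $W(n)$ be the minimal length of a design which identifies an arbitrary subset of $\underline X$. It is known that $W(n)\sim2n/\log n$ [14, 15].

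**Corollary 5.3.** The metric dimension of $J(n,\lfloor n/2\rfloor)$ equals

$$
W(n)+O\big(\sqrt{n/\log n}\big)\sim\frac{2n}{\log n},\qquad n\to\infty.
$$

**Proof.** For $t=\lfloor n/2\rfloor$, every nonzero pattern with $\sigma(\underline X)=0$ is short. Adding the test $\underline X$ to a strongly separating design thus identifies all subsets. Hence $W(n)-1\le L(n,t)\le W(n)$, and Theorem 3.1 applies. ∎

## References

[1] Zhigljavsky, A. and Zabalkanskaya, L. (1996). Existence theorems for some group testing strategies, J. Statist. Planning and Inference 55, 151–173.

[2] Lindström, B. (1969). Determination of two vectors from the sum, J. Combinat. Theory 6, 402–407.

[3] Cohen, G., Litsyn, S. and Zémor, G. (2001). Binary $B_2$-sequences: a new upper bound, J. Combinat. Theory A 94, 152–155.

[4] D'yachkov, A.G. and Rykov, V.V. (1981). On a coding model for a multiple-access adder channel, Problems Inform. Transmission 17, No 2.

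[5] Poltyrev, G.Sh. (1987). Improved upper bound on the probability of decoding error for codes of complex structure, Problems Inform. Transmission 23, No 4.

[6] Katona, G.O.H. (1966). On separating systems of a finite set, J. Combinat. Theory 1, 174–194.

[7] Benevides, F.S., Gerbner, D., Palmer, C.T. and Vu, D.K. (2015). Generalising separating families of fixed size, arXiv:1509.00131.

[8] Sima, J., Li, Y.-H., Shomorony, I. and Milenkovic, O. (2023). On constant-weight binary $B_2$-sequences, arXiv:2303.12990.

[9] Bailey, R.F., Cáceres, J., Garijo, D., González, A., Márquez, A., Meagher, K. and Puertas, M.L. (2012). Resolving sets for Johnson and Kneser graphs, arXiv:1203.2660.

[10] Drera, A. and Spiga, P. (2026). Some remarks on the orbit dimension of transitive groups and on the metric dimension of Johnson graphs, arXiv:2604.13887.

[11] Knuth, D.E. (1986). Efficient balanced codes, IEEE Trans. Inform. Theory 32, 51–53.

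[12] Spencer, J. (1985). Six standard deviations suffice, Trans. Amer. Math. Soc. 289, 679–706.

[13] Beck, J. and Fiala, T. (1981). "Integer-making" theorems, Discrete Appl. Math. 3, 1–8.

[14] Erdős, P. and Rényi, A. (1963). On two problems of information theory, Magyar Tud. Akad. Mat. Kutató Int. Közl. 8A, 229–243.

[15] Lindström, B. (1964). On a combinatory detection problem I, Magyar Tud. Akad. Mat. Kutató Int. Közl. 9A, 195–206.
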